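\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\de}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MM}{\mathcal M}
\newcommand{\LL}{\mathcal L}

\begin{document}

\begin{center}{\Large\bf Slow thermal dynamics reaches the rigidity transition\\ of a mean field model of confluent tissues}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf We study the mean field model of confluent tissues in which a point of the sphere in $\R^N$ must satisfy $\alpha N$ random quadratic equations with a common target $p_0>0$, for $0<\alpha<1$. We prove an adiabatic theorem for its Langevin dynamics. Let temperature and target follow any piecewise smooth path that starts at infinite temperature and stays at positive temperature, in a time that diverges but is $o(\log N)$. Then the relative entropy with respect to the Gibbs measure remains $o(N)$, also in the phase with full replica symmetry breaking. As a consequence, any such protocol that ends at low enough temperature, followed by gradient descent, finds an exact solution whenever $p_0$ is below an explicit value $p_J(\alpha)$. Above $p_J(\alpha)$ no solution exists. For all these protocols the algorithmic and thermodynamic rigidity transitions therefore coincide. The threshold of gradient descent from a random point is not determined here.}

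\tableofcontents

\section{Introduction}
An epithelium can flow or be rigid, and in Vertex and Voronoi models this is decided by the preferred shape of its cells \cite{Far,Bi}. Each cell asks that some non-linear functions of the positions take prescribed values, and violations have a quadratic cost. The tissue is liquid as long as all the requests can be met. Least squares regression has the same structure, with the interpolation threshold in the place of the rigidity transition. In both settings one wants to know whether a local dynamics finds zero energy configurations whenever they exist.

Urbani \cite{U} proposed a mean field model in which the constraints are $M=\alpha N$ random quadratic forms on the sphere, with a common target $p_0$. His replica computation predicts that the space of solutions undergoes full replica symmetry breaking (RSB) at $p_G=1/(2\sqrt\alpha)$ and disappears at a larger value $p_J$. Kamali and Urbani \cite{KU} derived the dynamical mean field theory (DMFT) of the model. Integrating it at $\alpha=1/4$, they found that gradient descent succeeds up to $p_0\simeq1.86$, against $p_J\simeq1.87$. They asked whether the algorithmic and thermodynamic transitions coincide, whether the DMFT equations then reduce to the RSB ones, and whether the transition depends on the algorithm as it does for packings. They also called for a study of the dynamics with noise.

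On the rigorous side, Montanari and Subag found the optimal Lipschitz algorithm for systems of Gaussian equations \cite{MS,MS2}, building on \cite{Sub}. It is a purpose-built method that works in the interior of the ball, and their bounds on the satisfiability threshold do not match in general. For Langevin dynamics, the limiting low temperature energy is known in pure spherical spin glasses \cite{Sel}, and annealing is known to sample from spin glasses in replica symmetric regimes \cite{HMRW,DHMR}. The energy that annealing reaches in a glass phase is posed as an open problem in \cite{HMRW}. When the glass transition is discontinuous, annealing is expected to fall out of equilibrium \cite{KZ}.

Here we answer the questions of \cite{KU} for slowly driven thermal dynamics, at every $\alpha\in(0,1)$. Temperature and target may follow any piecewise $C^1$ path that starts at $T=\infty$ and keeps $T,p_0>0$. Cooling, reheating, isothermal changes of $p_0$ and cycles are all allowed. The duration must diverge and be $o(\log N)$. We prove two results.

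(i) The dynamics stays in equilibrium to leading order in $N$. Its free energy, its energy, its mean gap and the plateau of its correlation function are those of the RSB solution (Theorem~\ref{th1}).

(ii) If the path ends at low enough temperature and
\begin{equation}\label{pJ}
p_0<p_J(\alpha)=\frac1{\sqrt\alpha}\exp\left(-\int_0^1\frac{3\alpha v(1-v)}{2-3\alpha v^2+\alpha v^3}\,\de v\right),
\end{equation}
then gradient descent from the final configuration converges exponentially fast to an exact solution. For $p_0>p_J$ there is no solution (Theorem~\ref{th2}). One has $p_J(1/4)\simeq1.867$.

The replica prediction is not assumed: the proof establishes the formula for the free energy as well.

The strategy is the following. Slow driving gives local equilibrium, but a glass has many locally equilibrated states. The excess free energy $\delta$ grows at a rate set by the excess energy, which convexity bounds only by $\sqrt\delta$. This is not enough, since $\dot\delta=\sqrt\delta$ has solutions that leave zero. We prove a \emph{linear} bound by observing the configuration through a Gaussian channel of strength $t$. The observation makes the states stable, and stable states cannot be packed closer than $\sqrt t$ in overlap. Hence the observer can identify the state only through a jump of that size. Such a jump costs a free energy $t^{3/2}$, which is also the order of the entropy that it can hide.

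Sec.~\ref{sec:model} defines the model, the protocols and the RSB solution. Sec.~\ref{sec:dmft} derives the DMFT of locally stationary states. Sec.~\ref{sec:static} contains the static bounds. Sec.~\ref{sec:res} states and proves the two theorems, and Sec.~\ref{sec:persp} lists what remains open.

\section{The model and the dynamical protocols}\label{sec:model}

\subsection{The model}
Fix $\alpha\in(0,1)$ and $M=\lfloor\alpha N\rfloor$. We rescale configurations to the unit sphere of $\R^N$. Let $J^1,\dots,J^M$ be independent GOE matrices, with variance $1/N$ off the diagonal and $2/N$ on it. Set
\[
h_\mu(x)=\tfrac12\,x\cdot J^\mu x,\qquad p=\frac{p_0}{\sqrt N}(1,\dots,1),\qquad y(x)=p-h(x),\qquad e(x)=\tfrac12|y(x)|^2 .
\]
The gaps $\sqrt N h_\mu$ have covariance $G(x\cdot x')$ with $G(z)=z^2/2$. This is the rotation invariant form of the model of \cite{U,KU}, and $e$ is the energy per degree of freedom. We write $P=\sqrt\alpha\,p_0=\lim|p|$ and $T=1/\beta$. The Gibbs measure $\pi$ has density $\exp(-N\beta e)/Z$ with respect to the uniform probability measure.

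Let $A(w)=\sum_\mu w_\mu J^\mu$, and let $B(x)$ be the matrix with rows $J^\mu x$. Then
\[
B(x)^\top w=A(w)x,\qquad \nabla e=-A(y)x,\qquad h(x+\Delta)=h(x)+B(x)\Delta+h(\Delta).
\]
The letters $c,K$ denote positive constants, uniform for $(\beta,P)$ in compact subsets of $(0,\infty)^2$. By a net argument, $\|J\|=\sup_{|w|=1}\|A(w)\|$ has bounded moments and is at most $K$ outside an exponentially rare event. We work on the convex set $\{\|J\|\le K\}$. To apply Gaussian concentration, we first compose with the projection on this set. We write w.h.p.\ for ``with probability tending to one''. We pass to subsequences in $N$ without comment.

\subsection{The dynamics}
A \emph{protocol} is a continuous, piecewise $C^1$ path $\lambda\in[0,1]\mapsto(\beta(\lambda),p_0(\lambda))$ with $\beta(0)=0$, $\beta>0$ for $\lambda>0$, and $p_0>0$. It is run in a time $\tau=\tau_N$ such that
\begin{equation}\label{tau}
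\tau_N\to\infty,\qquad \tau_N=o(\log N).
\end{equation}
The initial point is uniform. At time $s$ the parameters are those of $\lambda=s/\tau$, and
\begin{equation}\label{lang}
\de x=\Big[\beta A(y)x-\big(\beta\,x\cdot A(y)x+1-N^{-1}\big)x\Big]\de s+\sqrt{2/N}\,(1-xx^\top)\,\de W .
\end{equation}
This is the thermal dynamics of \cite{KU}, with time measured in units of $1/T$.

For a smooth positive density $\rho$ that depends on $J$, and $x\sim\rho$, define the entropy and the relative Fisher information
\[
S=-\frac1N\E\log\rho(x),\qquad I=\frac1{N^2}\E\Big|\nabla\log\frac\rho\pi(x)\Big|^2,
\]
with the spherical gradient. Let $\rho_\lambda$ be the law of $x(\lambda\tau)$ given $J$. The Fokker--Planck equation gives
\begin{equation}\label{balance}
\frac{\de}{\de\lambda}\big(\beta\,\E e-S\big)=\beta'\,\E e+\beta\frac{P'}{P}\,\E\,y\cdot p-\tau I .
\end{equation}

Call a random vector \emph{regular} if it is within $o(1)$ in $L^2$ of a bounded $N^{-1/2+o(1)}$-Lipschitz function of $\sqrt NJ$ and of an independent standard Gaussian seed. The seed may contain Brownian paths, with the Cameron--Martin norm. Scalar products of regular vectors concentrate around their means.

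The vector $x(\lambda\tau)$ is regular. Indeed, start from an $\mathcal N(0,1/N)$ vector, drop $xx^\top$ in Eq.~\eqref{lang}, and evaluate the drift and the output at the projection of $x$ on the unit ball. By Gronwall's lemma, both the error and the Lipschitz constant are at most $K\exp(K\tau)/\sqrt N$. This is the only use of the upper bound in Eq.~\eqref{tau}.

\subsection{The RSB solution}
A function $\Theta>0$ on a closed interval of $[0,1]$ is \emph{admissible} if $a=-\Theta'$ is positive and Lipschitz, and $X=\Theta''$ is non-negative and non-decreasing. Here $TX$ plays the role of the Parisi function. Put
\[
b=\frac1{\Theta+qa},\qquad U=qab\in[0,1),\qquad \ell=\alpha qb-\frac1a .
\]
Given a primitive $r$ of $\alpha qb^2$, define the replicon $\gamma$ and a multiplier $\nu$ by
\[
\gamma=a^{-2}-\alpha q^2b^2-r,\qquad \nu=a^{-1}+ra-\alpha qb .
\]
Since $b'=qXb^2$, differentiation gives
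\begin{equation}\label{ident}
\gamma'=\frac{2X}{a^3}(1-\alpha U^3)-3\alpha qb^2,\qquad (r\Theta)'=\ell+a\gamma,\qquad(2r\Theta+q\nu)'=(a+qX)\gamma .
\end{equation}
The first variation of $\ell$ under $\Theta\to\Theta+\varphi$ is
\begin{equation}\label{var}
-(r\varphi)'-\gamma\varphi' .
\end{equation}

\paragraph{The thermal branch.} Take $\Theta=1+\frac\beta2(1-q)^2$, so that $a=\beta(1-q)$ and $1/b=1+\frac\beta2(1-q^2)$. For a number $e$, choose the primitive $r_e=2e-\alpha T(1-b)$ and call $\gamma_e$ its replicon. Define
\[
\MM_e(q)=a^{-1}+r_ea-\alpha b,\qquad\text{so that}\quad \MM_e'=\beta\gamma_e,\quad 2r_e\Theta+q\nu=\MM_e+4e-T .
\]
We have $1-U=b\Theta>ab(1-q)/2$, and
\begin{equation}\label{cubic}
1-\alpha U^3-3\alpha U(1-U)=1-\alpha+\alpha(1-U)^3\ge1-\alpha .
\end{equation}
With Eq.~\eqref{ident} this gives
\begin{equation}\label{conv}
\gamma_e'\ge2(1-\alpha)\beta a^{-3}\ge c .
\end{equation}
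Thus $\MM_e$ is strictly convex on $[0,1)$. For $t\ge0$, let $Q_e(t)$ be the largest solution of $\MM_e(q)=\min\MM_e+Tt$. It satisfies $t=\beta^2\int_0^{Q_e(t)}(\gamma_e)_+\de q$. Hence $Q_e(t)$ is non-decreasing in $e$ and in $t$, and for bounded $e$
\begin{equation}\label{Q}
\gamma_e(Q_e(t))\ge c\sqrt t,\qquad Q_e(t)-Q_e(0)\le K\sqrt t,\qquad \frac1{1-Q_e(t)}=t+O(1).
\end{equation}

\paragraph{The marginal branch.} Let $P_J=\sqrt\alpha\,p_J$. For $0\le q\le P/P_J$, define $U(q)\in[0,1]$ and $\omega(q)$ by
\[
q=PU\exp\int_0^U\frac{3\alpha v(1-v)}{2-3\alpha v^2+\alpha v^3}\de v,\qquad \omega=\frac{q(1-U)}U,\qquad\omega(0)=P .
\]
With $\kappa=3\alpha U^2/(2-2\alpha U^3)$ one finds $qU'/U=1-(1-U)\kappa$. Hence $\omega'=(1-U)\kappa/U-1<-1/2$, by Eq.~\eqref{cubic}. If $T\ge P-1/2$, put $q_*=0$. Otherwise let $q_*\in(0,\min(1,P/P_J))$ solve
\begin{equation}\label{qstar}
T=(1-q)\Big(\omega(q)-\frac{1-q}2\Big).
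\end{equation}
The solution exists and is unique, because both factors decrease and their product is not positive at the right endpoint.

Let $\Theta_*$ be the thermal branch on $[q_*,1]$, continued to $[0,q_*]$ by $\Theta'/\Theta=-1/\omega$. It is $C^1$ by Eq.~\eqref{qstar}. Take $r_*(0)=P^2/\Theta_*(0)^2$ and define
\[
f_*=\frac{P^2}{2\Theta_*(0)}+\frac12\int_0^1\Big(\ell_*+\frac T{1-q}\Big)\de q,\qquad e_*=\frac{r_*(1)}2,\qquad S_*=\beta(e_*-f_*).
\]
We also write $\mu_*=\min\MM_{e_*}$ and $Q_*=Q_{e_*}$. This is the solution of \cite{U} in closed form.

\begin{lemma}\label{rsb}
(a) $\Theta_*$ is admissible on $[0,q]$ for every $q<1$. On $[0,q_*)$ one has $\gamma_*=0$ and $X\le\alpha\beta$. Moreover $Q_*(0)=q_*$.

(b) $\beta f_*$ is $C^1$ up to $\beta=0$, where it vanishes. Its derivatives are given by $\partial_\beta(\beta f_*)=e_*$ and $\partial_Pf_*=P/\Theta_*(0)$.

(c) $\mu_*=T-4e_*+2P^2/\Theta_*(0)$ and $S_*=\frac12\int_0^\infty\big(1-Q_*(t)-\frac1{1+t}\big)\de t$.

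(d) Fix $P$ and let $T\to0$. If $P<P_J$, then $e_*\le\alpha T/2+O(T^2)$. If $P>P_J$, then $e_*$ and $f_*$ tend to $e_{\rm gs}=\frac12(1-\alpha U(1)^2)\,\omega(1)^2>0$.
\end{lemma}

\begin{proof}
(a) Let $q_*>0$. On $[0,q_*)$ we have $a=\Theta/\omega$, so $qab=U(q)$ and $X=a\kappa/q$. Then Eq.~\eqref{ident} gives $\gamma_*'=0$, and $\gamma_*(0)=0$ because $\omega(0)=P$. Furthermore
\[
2(1-\alpha U^3)^2\,\frac{qX'}X=2-9\alpha U^2+8\alpha U^3-\alpha^2U^6 .
\]
The right side is concave in $\alpha$. It equals $2$ at $\alpha=0$ and $(1-U)^3(2+6U+3U^2+U^3)$ at $\alpha=1$, so $X$ increases. Comparing $\gamma_*'$ on the two sides of $q_*$, and using Eq.~\eqref{conv}, gives $\beta-X(q_*^-)\ge(1-\alpha)\beta$. On $[q_*,1)$ we have $\gamma_*=\gamma_{e_*}$, so $q_*$ minimizes $\MM_{e_*}$. If $q_*=0$ this is still true, since $T\ge P-1/2$ means $\gamma_*(0)\ge0$.

(b) By homogeneity, $\beta f_*$ depends only on $P$ and $T\Theta_*$. When the parameters vary, $T\Theta_*$ changes on $[q_*,1]$ by the constant $\de T$. The corresponding $\varphi$ has $\gamma_*\varphi'=0$ and $\varphi(1)=\beta\,\de T$. By Eq.~\eqref{var},
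\[
\de(\beta f_*)=-\beta^2e_*\,\de T+\beta P\,\de P/\Theta_*(0).
\]
All terms are continuous across $T=P-1/2$. For small $\beta$ one has $\beta f_*=\beta P^2/(2+\beta)+\frac\alpha2\log(1+\beta/2)$.

(c) The first formula holds because $2r\Theta+q\nu$ is constant on $[0,q_*]$. By Eq.~\eqref{ident}, $2(f_*-e_*)=\int_0^1(T/(1-q)-a\gamma_*)\de q$. Along $q=Q_*(t)$ we have $a\gamma_*\de q=T(1-q)\de t$. The second formula then follows from Eq.~\eqref{Q}.

(d) We have $2e_*=r_*(q_*)+\alpha T(1-b(q_*))$. If $P<P_J$, then $q_*\le P/P_J$ and $r_*(q_*)\le a(q_*)^{-2}=O(T^2)$. If $P>P_J$, then $q_*\to1$ and $1/a(q_*)\to\omega(1)$ by Eq.~\eqref{qstar}, while $r_*=(1-\alpha U^2)/a^2$ at $q_*$. Finally $f_*=\beta^{-1}\int_0^\beta e_*$.
\end{proof}

\section{Dynamical mean field theory of locally stationary states}\label{sec:dmft}
Fix $\beta,P>0$. We say that $x\sim\rho$ is \emph{locally stationary} if $x$ is regular, $\rho$ is even, and $I\to0$. The name is adapted from \cite{LMRRW}, and the link between small entropy production and the fluctuation-dissipation theorem goes back to \cite{CDK}. By concentration, $e(x)$ and the Lagrange multiplier $T+2y\cdot h$ converge to numbers $e$ and $\mu$. Note that
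\begin{equation}\label{yp}
2\,y\cdot p\to\mu-T+4e .
\end{equation}
We observe $x$ through $z_t=tx+N^{-1/2}\widetilde W_t$, where $\widetilde W$ is an independent Brownian motion. In this section $\Theta,a,b,\nu$ refer to the thermal branch.

\subsection{Correlation, response and the center of a state}

\begin{proposition}\label{tap}
Let $x$ be locally stationary and $t\ge0$. There is $q\in[0,1)$ with $\MM_e(q)=\mu+Tt$ and $\gamma_e(q)\ge0$. There are regular vectors $m,w$, functions of $(J,z_t,x)$, that satisfy, up to $o(1)$ in $L^2$,
\begin{equation}\label{TAP}
|m|^2=q,\qquad|w|^2=r,\qquad A(w)m+Tz=\nu m,\qquad h(m)+\Theta w=p .
\end{equation}
Here $z=z_t$, $r=r_e(q)$, and $\nu,\Theta$ are evaluated at $q$. Up to an $o(1)$ change, and conditionally on $(J,z_t)$, the vector $m$ has the same mean as $x$ and a smaller covariance.
\end{proposition}

\begin{proof}
\emph{Stationarity.} Given $(J,z)$, the density of $x$ is $\rho^z\propto\rho(x)\exp(Nz\cdot x)$. Let $x^\circ_s$ be the spherical diffusion with generator $\frac TN(\Delta+\nabla\log\rho^z\cdot\nabla)$, started at $x$. It is stationary and reversible. With the same noise, and with $\mu_t=\mu+Tt$, solve
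\[
\de\xi=\big[A(y(\xi))\xi+Tz-\mu_t\xi\big]\de s+\sqrt{2T/N}\,\de W,\qquad\xi_0=x,
\]
where the non-linear maps are smoothly cut off outside the ball of radius $2$. We have $I\to0$ and $z\cdot x\to t$. By stationarity, $x^\circ$ therefore solves the same equation up to $o(1)$ in $L^2$. Hence $\xi-x^\circ\to0$ uniformly on bounded time intervals.

The vectors $\xi_s$ and $y_s=y(\xi_s)$ are regular, so
\[
\xi_s\cdot\xi_{s'}\to C(|s-s'|),\qquad y_s\cdot y_{s'}\to Y(|s-s'|).
\]
By the spectral theorem $C$ and $Y$ are completely monotone and Lipschitz, with $C(0)=1$ and $Y(0)=2e$. For two copies with independent noises, reversibility gives the limits $C(s+s')$ and $Y(s+s')$. Put $q=C(\infty)$ and $r=Y(\infty)$.

\emph{Dyson equations.} Write $\tr=\Tr/N$. The trace of a fixed word in matrices $A(w_i)$, $B(x_i)$, $B(x_i)^\top$ is asymptotically the sum over non-crossing pairings, with the contractions
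\[
A(w)\mathsf KA(w')\to(w\cdot w')\tr\mathsf K,\qquad B(x)\mathsf KB(x')^\top,\ B(x)^\top\mathsf KB(x')\to(x\cdot x')\tr\mathsf K .
\]
For fixed vectors this is the usual genus expansion \cite{AGZ}, since the $A$'s and the $B$'s are independent up to finite rank. The trace is $K/N$-Lipschitz in $\sqrt NJ$, so deviations have probability $\exp(-cN^2)$. By a net argument, the expansion holds w.h.p.\ \emph{uniformly} over all bounded vectors. In particular it holds along the trajectory.

Let $B_s=B(\xi_s)$. The Jacobian $\mathsf U(s,v)$ of the flow solves $\partial_s\mathsf U=(A(y_s)-B_s^\top B_s-\mu_t)\mathsf U$. Expand it in its norm convergent Dyson series. Then $\tr\mathsf U(s,v)\to R(s-v)$ and $\tr B_s\mathsf U(s,v)B_v^\top\to\widetilde R(s-v)$. Summing over the partner of the leftmost matrix gives
\begin{equation}\label{dyson}
R'=-(\mu_t+\alpha)R+(YR+C\widetilde R)*R,\qquad\widetilde R=\alpha CR-(CR)*\widetilde R,\qquad R(0)=1 .
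\end{equation}
These are the response equations of \cite{KU} in stationary form.

Let $\E_0$ be the expectation given $(J,z,x)$. For smooth maps $\phi,\psi$ and a matrix $\mathsf K$ known at time $0$, the Clark--Ocone formula gives
\begin{multline}\label{CO}
\E_0\big[\phi(\xi_s)\cdot\mathsf K\psi(\xi_{s'})\big]-\E_0\phi(\xi_s)\cdot\mathsf K\,\E_0\psi(\xi_{s'})\\
=2T\int_0^{s\wedge s'}\E_0\tr\Big[\big(D\phi(\xi_s)\mathsf U(s,v)\big)^\top\mathsf K\,D\psi(\xi^v_{s'})\mathsf U^v(s',v)\Big]\de v .
\end{multline}
The superscript $v$ marks a copy whose noise is resampled after time $v$. Take $\mathsf K=1$, and let $\phi=\psi$ be the identity or $y$. The left side tends to $C(s-s')-C(s+s')$, or to the same expression with $Y$. Dividing by $s'$ and letting $s'\downarrow0$ we get
\begin{equation}\label{fdt}
R=-\beta C',\qquad\widetilde R=-\beta Y' .
\end{equation}
In particular $q<1$.

\emph{The plateau.} In Laplace transform, with variable $\zeta>0$, Eq.~\eqref{dyson} reads
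\[
1/\widehat R=\zeta+\mu_t+\alpha+\beta\widehat{(CY)'},\qquad\big(\alpha+\beta\widehat{Y'}\big)\big(1+\widehat{CR}\big)=\alpha .
\]
Letting $\zeta\to0$ gives $r=r_e(q)$ and $\MM_e(q)=\mu_t$. For $F^\flat=\zeta\int_0^\infty \exp(-\zeta s)(F(s)-F(\infty))\de s$, the same equations give
\[
\frac1{a-\beta C^\flat}-\frac1a=\zeta+\beta(CY)^\flat\ge\beta(rC^\flat+qY^\flat),\qquad Y^\flat\ge\alpha b^2qC^\flat .
\]
Since $0<C^\flat\to0$ as $\zeta\to0$, we obtain $\gamma_e(q)\ge0$.

\emph{The center.} Let $m_s=\E_0\xi_s$ and $w_s=\E_0y_s$. Write $\bar C=C(s-v)-C(s+v)$ and $\bar Y=Y(s-v)-Y(s+v)$. Apply Eq.~\eqref{CO} at $s=s'$, first to $\xi\cdot A(w')\xi$ and then to $y\cdot B(x')\xi$. Here $w',x'$ are arbitrary unit vectors known at time $0$. Sum over the partner of $\mathsf K$. The trace inside the contraction is $R$, $\widetilde R$ or $\alpha$, and the trace outside is resummed by Eq.~\eqref{CO}. Up to $o(1)$, this gives
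\begin{align*}
\E_0h(\xi_s)-h(m_s)&=\int_0^sR(s-v)\,\bar C\,w_v\,\de v,\\
\E_0A(y_s)\xi_s-A(w_s)m_s&=-\alpha(1-C(2s))m_s+\int_0^s\big[\widetilde R(s-v)\bar C+R(s-v)\bar Y\big]m_v\,\de v .
\end{align*}
The three terms in the second line come from pairing $B(x')$ with $B_s^\top$, with a factor of $\mathsf U^\top$, and with a factor of the resampled Jacobian.

Now $|m_s-m_{s'}|^2\to C(2s)+C(2s')-2C(s+s')$, which vanishes as $s,s'\to\infty$. The same holds for $w_s$. By Eq.~\eqref{fdt}, for large $s$ the two right sides approach
\[
\tfrac\beta2(1-q)^2w_s\qquad\text{and}\qquad(1-q)\big[\beta(2e-r)-\alpha\big]m_s=-\alpha b(1-q)m_s .
\]
Use $w_s=p-\E_0h(\xi_s)$, and integrate $\dot m_s=\E_0A(y_s)\xi_s+Tz-\mu_tm_s$ over $[s,s+1]$. Since $\nu=\mu_t+\alpha b(1-q)$, Eq.~\eqref{TAP} holds for $(m,w)=(m_s,w_s)$ when $s=s_N\to\infty$ slowly enough. Finally $m=\E_0x^\circ_s+o(1)$, and $x^\circ_s$ has law $\rho^z$. This proves the last claim.
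\end{proof}

\subsection{Stable states cannot be packed closely}
Eqs.~\eqref{TAP} are the Thouless--Anderson--Palmer equations of the model. Call $(m,w)$ an \emph{$\epsilon$-state in the field $z$} if they hold within $\epsilon$. We count such states by a volume form of the Kac--Rice method; see \cite{HS1} for a related treatment of approximate critical points.

\begin{lemma}\label{gap}
Let $q\in(0,1)$, $r>0$ and $\gamma=a^{-2}-\alpha q^2b^2-r>0$. There is $c>0$, uniform when $r$ and $1-q$ are bounded below, with the following property. For every $0<u\le\min(q,c\gamma)$ and every $K_1$, there are $k$ and $\epsilon>0$ such that w.h.p.\ no field with $|z|\le K_1$ has $k$ $\epsilon$-states with $|m_i\cdot m_j-(q-u)|\le\epsilon$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $F_z(m,w)=(A(w)m+Tz-\nu m,\ h(m)+\Theta w-p)$ and
\[
\LL(v)=\nu v-\tfrac12rv^2-\log v+\alpha\log(\Theta+qv).
\]
Then $\LL'(a)=0$ and $\LL''(a)=\gamma$. Since $v^2\LL''(v)$ decreases, $\LL''>0$ on $(0,a]$.

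\emph{The determinant.} The Jacobian $DF$ is symmetric. Up to sign, its Schur complement is $\nu-A(w)+B(m)^\top B(m)/\Theta$. The limiting spectrum of this matrix is the free convolution of a semicircle law and a Marchenko--Pastur law. For large $\nu$, its inverse moment $v$ solves
\[
\nu=1/v+rv-\alpha q/(\Theta+qv).
\]
The right side has derivative $-\LL''<0$ on $(0,a]$. So $v$ continues analytically down to the actual value of $\nu$, where $v=a$, and no spectral edge is met on the way. Integrating in $\nu$ gives
\begin{equation}\label{det}
\lim_{\epsilon_1\to0}\lim_{N\to\infty}\frac1{2N}\log\det\big(DF^2+\epsilon_1^2\big)=\LL(a)-1 .
\end{equation}
By the uniform trace expansion, this holds w.h.p.\ uniformly over $|m|^2=q$, $|w|^2=r$.

\emph{A lower bound on the volume.} Take $\epsilon_1$ small and then $k$ large. Below, $o(1)$ refers to the limits $N\to\infty$, $k\to\infty$, $\epsilon_1\to0$, in this order. Put $\kappa=k^{-10}$ and $\epsilon=\kappa^2$, and let $\varphi_\kappa$ be the density of $\mathcal N(0,\kappa^2/N)$ on $\R^{N+M}$. Let $\Omega$ be the set of $k$-tuples for which $|m_i|^2$, $|w_i|^2$ and $m_i\cdot m_j$ are within $k^{-5}$ of $q$, $r$ and $q-u$. Define
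\[
\mathcal Z(z)=\int_\Omega\prod_{i\le k}\varphi_\kappa\big(F_z(m_i,w_i)\big)\,\de m_i\,\de w_i .
\]
Suppose that $k$ states as in the statement exist. Move $z$ to an $\epsilon$-net, which has $\exp(O(N\log k))$ points. Displace each state by $(DF^2+\epsilon_1^2)^{-1/2}g$ with $|g|\le2\kappa$. The tuple stays in $\Omega$, and $|F_z|\le|g|+O(\kappa^2/\epsilon_1^2)$. By Eq.~\eqref{det},
\begin{equation}\label{Zlow}
\mathcal Z(z)\ge\exp\big[Nk(1-\LL(a)-o(1))\big].
\end{equation}

\emph{The first moment.} Let $\mathsf Q,\mathsf W$ be the Gram matrices of the $m_i$ and of the $w_i$. Write $\check q=q-u$, $\bar q=q-u/2$ and $\Pi=1-\mathbf 1\mathbf 1^\top/k$. The mean of the integrand of $\mathcal Z$ is a value of the density of the Gaussian vector $(A(w_i)m_i,h(m_i))_i$, convolved with $\varphi_\kappa$. Up to bounded rank, $N$ times the covariance of this vector is
\[
(\mathsf Q\circ\mathsf W)\otimes1_N\ \oplus\ \tfrac12(\mathsf Q\circ\mathsf Q)\otimes1_M .
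\]
Up to $O(k^{-4})$ in norm, $\mathsf Q\circ\mathsf W=\check q\,\mathsf W+ur$ and $\frac12\mathsf Q\circ\mathsf Q=u\bar q+\frac12\check q^2\mathbf 1\mathbf 1^\top$.

If a linear statistic $\mathcal T$ takes the value $\mathcal T_0$ at a point, the exponent of a centered Gaussian density there is at most $-N\mathcal T_0+\frac12N^2\operatorname{Var}\mathcal T$. For $v>0$ and $\varsigma=(\Theta+qv)/(u\bar q)$, we choose
\[
\mathcal T=\frac vu\sum_i(\Pi m)_i\cdot A(w_i)m_i-\varsigma\sum_i(\Pi w)_i\cdot h(m_i).
\]
The centering removes $z$ and $p$. With $V=\Tr\Pi\mathsf W$ we find, up to terms bounded in $k$,
\[
\mathcal T_0=k\nu v+\varsigma\Theta V,\qquad N\operatorname{Var}\mathcal T=2krv^2+V\big(v^2\check q/u+\varsigma^2u\bar q-2v\varsigma q\big).
\]
The $k$-tuples in $\R^n$ with Gram matrix $\preceq\mathsf G$ have volume at most $(2\pi\mathrm e/n)^{nk/2}(\det\mathsf G)^{n/2}$. Split the range of $\mathsf W$ into cells of side $k^{-5}$. In each cell, write the eigenvalues of the compression of $\mathsf W+k^{-3}$ to $\mathbf 1^\perp$ as $\alpha u\bar q\,\theta_j$. The direction $\mathbf 1$ contributes $O(\log k)$. The cell therefore contributes at most $\exp\big(N[\sum_j\mathcal G(\theta_j)+O(\log k)]\big)$ to $\E\mathcal Z$, where
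\[
\mathcal G(\theta)=\frac{1+\alpha}2+rv^2-\nu v-\frac12\log(r+\alpha\check q\bar q\theta)+\frac\alpha2\log\theta-\frac{\alpha\theta}2\big[(\Theta+qv)^2-v^2\check q\bar q\big].
\]
This function is concave in $\log\theta$. Let $v=v_u$ be the unique positive solution of
\[
v^2\Big(r+\frac{\alpha\check q\bar q}{(\Theta+qv)^2}\Big)=1 .
\]
Then $\theta=(\Theta+qv)^{-2}$ is a critical point of $\mathcal G$, with value $1-\LL(v_u)$. Hence
\[
\E\mathcal Z(z)\le\exp[Nk(1-\LL(v_u)+o(1))].
\]
By Markov's inequality and a union bound over the net, Eq.~\eqref{Zlow} is excluded w.h.p.\ as soon as $\LL(v_u)>\LL(a)$.

It remains to check this inequality. The point $v_0$ is the zero of $\LL''$. We have $a<v_0\le v_u\le r^{-1/2}$ and $v_u-v_0\le Ku$, and $\LL'''$ is bounded on $[a,r^{-1/2}]$. Since $\LL''(a)=\gamma$, it follows that $\LL(v_0)-\LL(a)\ge c\gamma^3$. Since $\LL'(v_0)>0=\LL''(v_0)$, it also follows that $\LL(v_u)\ge\LL(v_0)-Ku^3$. So the inequality holds when $u/\gamma$ is below a small constant.
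\end{proof}

A first consequence is marginal stability. The idea that stable algorithms cannot find strictly stable minima is taken from \cite{HS2}.

\begin{lemma}\label{marg}
If $x$ is locally stationary, then $\mu=\min\MM_e$. Hence $q=Q_e(t)$ in Proposition~\ref{tap}.
\end{lemma}

\begin{proof}
Take $t=0$. By convexity of $\MM_e$, we must exclude that $q>0$ and $\gamma_e(q)>0$. In that case $r>0$. Otherwise Eq.~\eqref{TAP} would give $\nu m=0$, with $\nu=(1-\alpha U)/a>0$.

Evaluate $m$ at the same $J$ and at $k$ seeds with pairwise correlation $\varrho$. The overlaps concentrate, and their mean is continuous in $\varrho$. The mean tends to $q$ for $\varrho=1$. It tends to $0$ for $\varrho=0$, because $\E[m|J]=\E[x|J]+o(1)$ and $\rho$ is even. So for any small $u>0$, some $\varrho_N$ gives overlaps $q-u+o(1)$. This contradicts Lemma~\ref{gap}.
\end{proof}

\section{Static bounds on the free energy}\label{sec:static}

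\subsection{An interpolation bound for the square loss}
The energy is not Gaussian, so Guerra's bound \cite{Gue} does not apply directly. We add the constraints at Poisson times, as in \cite{FL}. We then use the feature stressed in \cite{KU}: for the square loss, the problem of a single constraint is Gaussian. Its free energy turns out to be concave in the quantiles of the overlap. A dual convexity property of spherical models is central in \cite{CM}.

Let $\sigma$ range over the sphere of radius $\sqrt u$ in dimension $N-O(1)$. Let $g_\mu(\sigma)$, for $\mu\le\alpha N+O(1)$, and $V(\sigma)$ be independent centered Gaussian fields. Their covariances are $\Gamma(\sigma\cdot\sigma')/N$ and $\chi(\sigma\cdot\sigma')/N$, where
\[
\Gamma(s)=qs+s^2/2,\qquad\chi(s)=\chi_1s+\chi_2s^2/2,\qquad q,\chi_1,\chi_2\ge0 .
\]

\begin{lemma}\label{guerra}
Let $\vartheta,\beta>0$, and let $X:[0,u]\to[0,\beta]$ be non-decreasing and equal to $\beta$ near $u$. Put $a(s)=\int_s^uX$ and $1/b(s)=\vartheta+\int_s^u\Gamma'X$. Then
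\begin{multline*}
\liminf_N\,-\frac1{\beta N}\E\log\int\exp\Big[-\beta N\Big(\frac{|g|^2}{2\vartheta}-V\Big)\Big]\de\sigma\\
\ge\frac12\int_0^u\Big(\alpha\Gamma'b-\frac1a+\frac1{\beta(u-s)}-\chi_2a\Big)\de s-\frac{\chi_1a(0)}2 .
\end{multline*}
\end{lemma}

\begin{proof}
By rescaling we take $\beta=1$. By approximation we take $X$ to be a positive step function. It is then a distribution function, and we call $s_0:[0,1]\to[0,u)$ its quantile function.

\emph{One constraint.} Suppose that a Gibbs measure has the overlaps of a Ruelle cascade, and let $\mathsf g$ be the quantile function of $\Gamma(\sigma\cdot\sigma')$. Put $d=\vartheta+\Gamma(u)$. The cascade recursion consists of Gaussian integrals. It shows that one new constraint changes $\E\log Z$ by
\[
\Phi(\mathsf g)=-\frac12\int_0^{\Gamma(u)}\frac{\de\kappa}{d-\int_0^1\max(\kappa,\mathsf g(v))\,\de v}.
\]
At $\mathsf g=\Gamma\circ s_0$ this equals $-\frac12\int_0^u\Gamma'b$, and its gradient is $v\mapsto-\frac12\int_0^{s_0(v)}\Gamma'b^2$.

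We claim that $\Phi$ is concave on non-decreasing paths with values in $[0,\Gamma(u)]$. It suffices to consider step functions. Let
\[
\Lambda(v)=d-\int_0^1\mathsf g(\max(v,v'))\de v',\qquad\varrho=\Lambda/\Lambda(0)\in(0,1],\qquad\psi(\varrho)=\varrho-1-\log\varrho .
\]
Since $\de\Lambda=-v\,\de\mathsf g$, integration by parts gives
\[
-2\Phi=\log\frac{\Lambda(0)}\vartheta+\frac d{\Lambda(0)}-1+\int_0^1\psi(\varrho)\frac{\de v}{v^2},\qquad\int_0^1(1-\varrho)\frac{\de v}{v^2}=\frac{d-\mathsf g(0)}{\Lambda(0)}-1 .
\]
The function $\Lambda$ is affine in $\mathsf g$. Along a segment, with $\epsilon=\dot\Lambda/\Lambda$, the second derivative of $-2\Phi$ is
\[
\Big(\frac{2d}{\Lambda(0)}-1\Big)\epsilon(0)^2+\int_0^1\Big[(\epsilon-\varrho\,\epsilon(0))^2-(1-\varrho)^2\epsilon(0)^2\Big]\frac{\de v}{v^2}.
\]
This is non-negative by the second identity, which proves the claim.

\emph{Interpolation.} The function $\phi(s)=\chi'(s)+\alpha\Gamma'(s)\int_0^s\Gamma'b^2$ is non-negative and non-decreasing. Take a cascade with weights $\mathsf v_i$, whose overlaps $\mathsf s_{ii'}$ have distribution function $X$. Attach to it Gaussian vectors $\mathsf z_i$, with independent coordinates of covariance $\phi(\mathsf s_{ii'})$. For $\theta\in[0,1]$, let $M_\theta$ be Poisson with mean $\theta\alpha N$, and put
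\begin{multline*}
F(\theta)=\frac1N\E\log\sum_i\mathsf v_i\int\exp\Big[-\frac N{2\vartheta}\sum_{\mu\le M_\theta}g_\mu^2+\sqrt\theta NV+\sqrt{(1-\theta)N}\,\mathsf z_i\cdot\sigma\Big]\de\sigma\\
+\frac{1-\theta}2u\big(\phi(u)-\phi(s_0(1))\big).
\end{multline*}
The logarithm has fluctuations $O(\sqrt N)$. For the constraints this follows from the Efron--Stein inequality, since by Jensen's inequality each one changes it by $O(1)$ in $L^2$. We may therefore add the standard perturbation in $\sigma$ and average over its parameters \cite[Ch.~3]{Pan}. This changes $F$ by $o(1)$. For each $\theta$, and for all but a vanishing fraction of the parameters, it enforces the Ghirlanda--Guerra identities for $\sigma\cdot\sigma'$ up to $o(1)$. An overlap array that satisfies these identities is non-negative, and is a limit of cascade arrays \cite[Ch.~2]{Pan}. The increment due to one constraint is continuous in the law of the array. So, if $s$ is the limiting quantile function of $\sigma\cdot\sigma'$,
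\[
F'(\theta)=\alpha\Phi(\Gamma\circ s)+\frac12\Big(\chi(u)-\int_0^1\chi(s)\Big)-\frac12\Big(u\phi(u)-\E\langle\phi(\mathsf s_{ii'})\,\sigma\cdot\sigma'\rangle\Big)+o(1).
\]
By the invariance of cascades under reweighting, $\mathsf s_{ii'}$ still has quantile function $s_0$. By the rearrangement inequality, the last average is at most $\int_0^1\phi(s_0)s$. Now $\Phi$ is concave with non-positive gradient, and $\Gamma,\chi$ are convex. By the choice of $\phi$, the resulting bound is therefore largest at $s=s_0$. This gives
\begin{equation}\label{interp}
2F(1)\le2F(0)-\int_0^u(s\phi)'X-\alpha\int_0^u\Gamma'b+\chi_1a(0)+\chi_2\int_0^ua+o(1).
\end{equation}

\emph{The sphere in a field.} For every positive $D$ with $D'=X\phi'$, it is known \cite[Sec.~3]{Tal}, \cite[Sec.~2]{CM} that
\[
2F(0)\le uD(u)-1-\log(uD(u))+\frac{\phi(0)}{D(0)}+\int_0^u\frac{\phi'}D+o(1).
\]
Choose $D(0)=1/a(0)$. After integration by parts, the first two terms on the right of Eq.~\eqref{interp} are at most
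\[
-1-\log(uD(u))+\int_0^u\Big(D+\frac{\phi'}D-\phi'a\Big)+o(1).
\]
The last integrand equals $1/a-(\psi(Da))'/X$. We have $\psi\ge0$, $\psi(Da)=0$ at $s=0$, and $1/X$ decreases to $1$. Hence, as $s\to u$,
\[
\int_0^s\frac{(\psi(Da))'}X\ge\psi(D(s)a(s))=-1-\log\big(D(u)(u-s)\big)+o(1).
\]
The two terms are thus at most $\int_0^u(1/a-1/(u-s))\de s+o(1)$, and the lemma follows.
\end{proof}

We use the lemma in two ways. First, let $\hat p=p/|p|$ and $\kappa=P/\Theta_*(0)$, and bound $\frac12(y\cdot\hat p)^2\ge\kappa\,y\cdot\hat p-\kappa^2/2$. Take $V=\kappa\,\hat p\cdot h$, $q=0$, $u=\vartheta=1$ and $X=\Theta_*''$. We obtain
\begin{equation}\label{global}
\liminf_N\,-\frac1{\beta N}\E\log Z\ge f_* .
\end{equation}
Second, let $\Theta$ be admissible on $[q,q+u]$. Apply the lemma with $\vartheta=\Theta(q+u)$, at an inverse temperature $\beta_1\to\infty$, and with $\min(-\Theta'(q+s),\beta_1(u-s))$ in the role of $a(s)$. The Hamiltonian is Lipschitz in $\sigma$, so its minimum is within $O(\beta_1^{-1}\log\beta_1)$ of the free energy. The minimum also concentrates. Hence w.h.p.
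\begin{equation}\label{band}
\min_\sigma\Big(\frac{|g|^2}{2\Theta(q+u)}-V\Big)\ge\frac12\int_q^{q+u}\ell-\frac{\chi_2}2\big(\Theta(q)-\Theta(q+u)\big)-\frac{\chi_1}2a(q)-o(1).
\end{equation}

\subsection{The cost of a jump}
Let $x\sim\rho$ be observed through $z_t$. Let $\bar x_t$ and $\mathsf C_t$ be its mean and covariance given $\mathcal F_t=\sigma(J,z_s:s\le t)$, and put $q_t=|\bar x_t|^2=1-\Tr\mathsf C_t$. This is Eldan's stochastic localization \cite{Eld,EM}. The innovation $\sqrt N(z_t-\int_0^t\bar x_s\de s)$ is an $\mathcal F_t$-Brownian motion, hence independent of $J$, and
\[
\de\bar x_t=N\mathsf C_t(\de z_t-\bar x_t\de t).
\]
In particular $N\int_0^\infty\E\Tr\mathsf C_t^2\,\de t\le1$. Along a subsequence, $\E\Tr\mathsf C_t^2\to0$ for almost every $t$. Fix a mesh $\eta\le1$ and a grid of such times,
\[
t_j=t_0+j\eta,\qquad0<t_0<\eta,\qquad0\le j\le n,\qquad L=t_n .
\]
Write $q_j=q_{t_j}$, $e_j=e(\bar x_{t_j})$, $\Delta_j=\bar x_{t_{j+1}}-\bar x_{t_j}$ and $\zeta_j=\int_{t_j}^{t_{j+1}}(\de z_t-\bar x_t\de t)$. From now on, the scalars $q_j$, $e_j$, $\zeta_j\cdot\Delta_j$ stand for their joint limit in law. We write $\varepsilon$ for any deterministic error that vanishes when $\eta\to0$ and $L\to\infty$.

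The mutual information between $x$ and $z_L$ given $J$ is $\frac N2\int_0^L(1-\E q_t)\de t$ \cite{GSV}. For uniform $x$ it is $\frac N2\log(1+L)+o(N)$. The law of $|z_L|$ does not depend on $\rho$. So the second information minus the first is the relative entropy between the two laws of $z_L$, which is at most $-NS$ by data processing. Since $\E q_t$ increases,
\begin{equation}\label{SL}
\limsup_NS\le S_L+\varepsilon,\qquad S_L=\frac\eta2\sum_{j<n}\E(1-q_j)-\frac12\log(1+L).
\end{equation}

The next lemma uses Subag's uniform concentration for many orthogonal replicas \cite{Sub2}, which was applied to Gaussian equations in \cite{MS2}.

\begin{lemma}\label{step}
Almost surely $q_j\le q_{j+1}$ and, for all real $\theta$ and all $\Theta$ admissible on $[q_j,q_{j+1}]$,
\begin{equation}\label{onestep}
\frac{e_{j+1}}{\Theta(q_{j+1})}-\frac{e_j}{\Theta(q_j)}\ge\frac12\int_{q_j}^{q_{j+1}}\ell+\theta\,\zeta_j\cdot\Delta_j-\frac12\theta^2\eta\,a(q_j).
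\end{equation}
Also $e_0/\Theta(q_0)\ge P^2/(2\Theta(0))+\frac12\int_0^{q_0}\ell$ for all $\Theta$ admissible on $[0,q_0]$.
\end{lemma}

\begin{proof}
An admissible function extends to a slightly larger interval. By density, it suffices to treat one $\theta$ and one $\Theta$ on a fixed interval.

Write $y(m)=|y(m)|\hat y$ with $|\hat y|=1$, and let $q=|m|^2$ and $\kappa=|y(m)|/\Theta(q)$. For $\Delta\perp m$ with $|\Delta|^2=u$, and $\vartheta=\Theta(q+u)$, linearizing the square along $\hat y$ gives
\begin{gather*}
\frac{e(m+\Delta)}\vartheta-\theta\,\zeta\cdot\Delta\ge\kappa|y(m)|-\frac{\kappa^2\vartheta}2+\frac{\nabla e(m)\cdot\Delta}{\Theta(q)}+\mathcal H(\Delta),\\
\mathcal H(\Delta)=\frac{|g(\Delta)|^2}{2\vartheta}-\kappa\,\hat y\cdot h(\Delta)-\theta\,\zeta\cdot\Delta .
\end{gather*}
Here $g(\Delta)$ is the part of $B(m)\Delta+h(\Delta)$ orthogonal to $\hat y$. Suppose that $(m,\hat y,\kappa,u)$ is deterministic and that $\zeta\sim\mathcal N(0,\eta/N)$ is independent of $J$. Then Eq.~\eqref{band} bounds $\min\mathcal H$, with $\chi_2=\kappa^2$ and $\chi_1=\theta^2\eta$. Inserting this bound gives Eq.~\eqref{onestep}, up to the term in $\nabla e(m)\cdot\Delta$. With $m=0$, $\theta=0$ and a fine grid of values of $u$, this already proves the last claim.

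To allow a random $m$, take $k$ independent vectors $\zeta^i$. Minimize $k^{-1}\sum_i\mathcal H^i(\Delta^i)$ over mutually orthogonal $\Delta^i\perp m$ with given norms. W.h.p.\ the minimum is at least the average of the bounds \eqref{band}. The gradient of the $i$-th term with respect to $J$ has the form $v\otimes m\otimes\Delta^i+v'\otimes\Delta^i\otimes\Delta^i$, with $v,v'$ bounded. These tensors are orthogonal for different $i$. So the minimum is $O((kN)^{-1/2})$-Lipschitz in the underlying standard Gaussians. It falls below the bound by $\epsilon$ with probability at most $\exp(-ck\epsilon^2N)$.

For large $k$ this beats a net of mesh $c\epsilon$ for $(m,\hat y,\kappa)$ and the norms. Thus w.h.p.\ the following holds for every $m$ in the unit ball. Among any $k$ increments that are orthogonal, up to $o(1)$, to each other, to $m$ and to $\nabla e(m)$, at least one satisfies Eq.~\eqref{onestep} within $K\epsilon$.

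Take $m=\bar x_{t_j}$ and $k$ conditionally independent continuations of the observation. The conditional covariance of $\Delta_j$ is at most $\mathsf C_{t_j}$, so all these orthogonality relations hold w.h.p. In particular $q_{j+1}-q_j=|\Delta_j|^2\ge0$ in the limit. Suppose that Eq.~\eqref{onestep} failed by more than $K\epsilon$ with probability $\mathsf p>0$. By Jensen's inequality, it would fail for all $k$ continuations with probability at least $\mathsf p^k$. This is a contradiction.
\end{proof}

\begin{proposition}\label{cost}
Suppose that $\E e(x)\to e$ and that $q_n\le Q_e(L)$ almost surely. Fix $\hat q<1$, and let
\[
\Xi=\max\big\{(q_{j+1}-\max(q_j,q_*))_+:\ j<n,\ q_{j+1}\le\hat q\big\},
\]
with $\Xi=0$ if the set is empty. Then, with $c$ depending also on $\hat q$,
\begin{equation}\label{coerc}
e-TS_L-f_*\ge c\,\E\Big[\eta\sum_{j<n}(q_*-q_j)_++\Xi^3\Big]-\varepsilon .
\end{equation}
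\end{proposition}

\begin{proof}
We sum the inequalities of Lemma~\ref{step} with $\Theta=\Theta_*$ and $\theta_j=(1-q_j)/a_*(q_j)\le K$. On the step $[q_-,q_+]$ that realizes $\Xi$, we use $\Theta_*+\varphi$ instead. The perturbation vanishes at $q_\pm$ and has $\varphi''=-\kappa$ on $[q_+-\Xi,q_+]$. On the rest of the step it is defined as follows.
\begin{itemize}
\item If $q_-\ge q_*-\Xi$, take $\varphi''=0$.
\item Otherwise take $\varphi=0$ below $q_*-\Xi$, and $\varphi''=\kappa/3$ on $[q_*-\Xi,q_*]$. This gives $\varphi(q_+)=0$.
\end{itemize}
When $q_*>0$, the function $X$ jumps by at least $(1-\alpha)\beta$ at $q_*$. So in all cases $\Theta_*+\varphi$ is admissible for small $\kappa$. By Eqs.~\eqref{var} and \eqref{conv}, the first variation of $\int\ell$ is $\int\gamma_*'\varphi\ge c\kappa\Xi^3$. The support of $\varphi$ has length at most $2\Xi$, and $|\varphi|+|\varphi'|\le K\kappa\Xi$, so the remainder is at most $K\kappa^2\Xi^3$. With a small fixed $\kappa$ we gain $c\,\Xi^3-K\eta$.

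Next, the equation for $\de\bar x_t$ gives $\E[\zeta_j\cdot\Delta_j|\mathcal F_{t_j}]=\E[\int_{t_j}^{t_{j+1}}(1-q_t)\de t|\mathcal F_{t_j}]$ at finite $N$. Since $q_t$ is a submartingale, $\E\,\theta_j\zeta_j\cdot\Delta_j\ge\eta\,\E\,\theta_j(1-q_{j+1})$. The terms containing $\theta_j$ therefore add up, on average, to at least
\[
\frac\eta2\sum_{j<n}\E\frac{(1-q_j)^2}{a_*(q_j)}-K\eta .
\]
Lemma~\ref{rsb}(a) gives $a_*(q)\le\beta(1-q)-c(q_*-q)_+$. Hence $(1-q)^2/a_*\ge T(1-q)+c(q_*-q)_+$.

It remains to look at the endpoint. We have $\E(1-q_n)\le\E|x-z_L/L|^2=1/L$ and $\Theta_*\ge1$. So $\E[e_n/\Theta_*(q_n)]\le e+\varepsilon$. Moreover
\[
\frac{P^2}{2\Theta_*(0)}+\frac12\int_0^{q_n}\ell_*=f_*+\frac T2\log(1-q_n)+O(1-q_n),
\]
and $\log(1-q_n)\ge-\log(1+L)-\varepsilon$ by Eq.~\eqref{Q}. Collecting terms gives Eq.~\eqref{coerc}.
\end{proof}

\section{Results on slowly driven Langevin dynamics}\label{sec:res}

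\subsection{Equilibrium across the replica symmetry breaking transition}
Let $\delta=\beta\,\E e-S-\beta f_*$ be the excess free energy. We first prove the linear bound announced in the Introduction.

\begin{proposition}\label{linear}
Let $x$ be locally stationary, with limits $e,\mu,\delta$. Then
\[
0\le e-e_*\le K\delta,\qquad|\mu-\mu_*|\le K\delta .
\]
The constant is uniform for bounded $\beta$ and for $P$ in a compact subset of $(0,\infty)$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{global} and the Gibbs variational principle, $\delta\ge0$. By Lemma~\ref{marg}, $|\mu-\mu_*|\le2\beta|e-e_*|$. It therefore suffices to bound the energy.

Suppose first that $\beta$ is below a small constant. Then $q_*=0$ and $\gamma_e(0)\ge T^2-2e>0$, so $Q_e(0)=0$. Eq.~\eqref{TAP} at $t=0$ gives $r_e(0)=P^2/\Theta_*(0)^2$, that is, $e=e_*$. So we may take $\beta$ in a compact subset of $(0,\infty)$.

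Draw $k$ independent copies of $x$ given $(J,z_{t_j})$. By Proposition~\ref{tap} and Lemma~\ref{marg}, their centers are $o(1)$-states in the same field, with squared norm $Q_e(t_j)$. Since $\E\Tr\mathsf C_{t_j}^2\to0$, their mutual overlaps converge to $q_j$. In particular $q_j\le Q_e(t_j)$, so Proposition~\ref{cost} applies.

If $e\le e_*$, then $q_j\le Q_*(t_j)$, and $S_L\ge S_*-\varepsilon$ by Lemma~\ref{rsb}(c). Eq.~\eqref{coerc} then gives $e\ge f_*+TS_*=e_*$. Therefore $e\ge e_*$ in all cases. It follows that $Q_e\ge Q_*$ and that $r_e(Q_e(t))\ge r_*(q_*)\ge c$.

Two states in the same field satisfy $\nu|m-m'|\le K|m-m'|+o(1)$, by Eq.~\eqref{TAP}. Since $\nu\ge\mu+Tt$, there is $L_0\le K$ such that $q_j=Q_e(t_j)$ whenever $t_j\ge L_0$. For $t_j\le L_0$, Lemma~\ref{gap} and Eq.~\eqref{Q} show that almost surely
\[
\text{either}\quad q_j=Q_e(t_j)\qquad\text{or}\quad q_j\le Q_e(t_j)-c\sqrt{t_j}.
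\]
Take $L>L_0+1$ and $\hat q=Q_e(L_0+1)$. Let $i$ be the last index at which the second case occurs, if there is one. Then $q_{i+1}=Q_e(t_{i+1})\ge Q_e(t_i)$, so
\[
\Xi\ge\min\big(Q_e(t_i)-q_i,\ Q_e(t_i)-q_*\big)\ge c\sqrt{t_i}.
\]
For the last inequality, if $q_*=0$ the second entry is at least the first. If $q_*>0$, then $\gamma_*(q_*)=0$ gives $Q_*(t)-q_*\ge c\sqrt t$ for $t\le L_0$.

For $j>i$ we have $q_j\ge Q_*(t_j)$, and this holds for all $j$ if there is no such $i$. For $j\le i$ we have $Q_*(t_j)\le q_*+K\sqrt{t_i}$. Consequently
\[
S_L-S_*\le\frac\eta2\sum_{j<n}\E\big(Q_*(t_j)-q_j\big)+\varepsilon\le K\,\E\Big[\eta\sum_{j<n}(q_*-q_j)_++\Xi^3\Big]+\varepsilon\le K\delta+\varepsilon,
\]
where the last step uses Eqs.~\eqref{coerc} and \eqref{SL}. Using Eq.~\eqref{SL} once more and letting $\varepsilon\to0$, we get $S-S_*\le K\delta$. Finally $\beta(e-e_*)=\delta+S-S_*$.
\end{proof}

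\begin{theorem}[Adiabatic theorem]\label{th1}
Let $0<\alpha<1$, and run any protocol in a time $\tau_N$ that satisfies Eq.~\eqref{tau}. Fix $\lambda\in(0,1]$, and evaluate $\pi$, $Z$ and the starred quantities at $(\beta(\lambda),p_0(\lambda))$. As $N\to\infty$:
\begin{enumerate}
\item[(i)] $N^{-1}\E\,D_{\rm KL}(\rho_\lambda\|\pi)\to0$ and $-(\beta N)^{-1}\E\log Z\to f_*$.
\item[(ii)] In probability, the energy tends to $e_*$ and the mean gap $M^{-1}\sum_\mu\sqrt Nh_\mu$ tends to $p_0(1-1/\Theta_*(0))$. The total entropy production per degree of freedom, $\tau\int_0^1I\,\de\lambda$, tends to zero.
\item[(iii)] If $\lambda<1$, then $x(\lambda\tau+Ts)\cdot x(\lambda\tau)\to C(s)$ in probability for each $s\ge0$. Here $C$ is given by Eqs.~\eqref{dyson} and \eqref{fdt} with $C(0)=1$, $Y(0)=2e_*$ and $\mu_t=\mu_*$. Its plateau is $C(\infty)=q_*$.
\end{enumerate}
\end{theorem}

Since $\tau_N$ may diverge arbitrarily slowly, the same limits hold if one takes first $N\to\infty$ and then $\tau\to\infty$, as in DMFT.

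\begin{proof}
Let $\delta_N(\lambda)$ be the excess free energy of $\rho_\lambda$. Then $\delta_N(0)=0$. By Eq.~\eqref{balance} and Lemma~\ref{rsb}(b),
\begin{equation}\label{ode}
\delta_N'=\Sigma_N-\tau I,\qquad\Sigma_N=\beta'(\E e-e_*)+\beta\frac{P'}P\Big(\E\,y\cdot p-\frac{P^2}{\Theta_*(0)}\Big).
\end{equation}
The source $\Sigma_N$ is bounded, and $\delta_N\ge-\beta f_*$. Hence $\delta_N$ is bounded and $\int_0^1I\,\de\lambda\le K/\tau$. Along a subsequence, $\rho_\lambda$ is therefore locally stationary for almost every $\lambda$.

For such $\lambda$, Proposition~\ref{linear}, Eq.~\eqref{yp} and Lemma~\ref{rsb}(c) give $(\Sigma_N-K(\delta_N)_+)_+\to0$. By dominated convergence,
\[
\delta_N(\lambda)\le K\int_0^\lambda(\delta_N)_++o(1)
\]
uniformly in $\lambda$. Gronwall's lemma gives $\sup_\lambda(\delta_N)_+\to0$. This holds along a subsequence of any subsequence, hence along the full sequence. Now
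\[
0\le\frac1N\E\,D_{\rm KL}(\rho_\lambda\|\pi)=\delta_N+\beta f_*+\frac1N\E\log Z,
\]
and Eq.~\eqref{global} gives (i).

Keep $\rho_\lambda$ fixed and vary the parameters in $\beta\,\E e-S-\beta f_*$. In the limit this quantity is non-negative by Eq.~\eqref{global}, and it vanishes at the true parameters. Its derivatives vanish there too. By Lemma~\ref{rsb}(b), $\E e\to e_*$ and $\E\,y\cdot p\to P^2/\Theta_*(0)$. Both quantities concentrate, and the mean gap equals $p_0(1-y\cdot p/|p|^2)$. Integrating Eq.~\eqref{ode} now shows that $\tau\int_0^1I\,\de\lambda\to0$. This proves (ii).

By (ii) there is a time in $[\lambda\tau-1,\lambda\tau]$ at which $I\to0$. The law at that time is locally stationary, with $\delta=0$. Hence $e=e_*$ and $\mu=\mu_*$. Over bounded times the parameters change by $o(1)$. So the dynamics follows the stationary process in the proof of Proposition~\ref{tap}, with $t=0$, after the change of time unit. Eqs.~\eqref{dyson} and \eqref{fdt} form a Volterra system, which has a unique solution. Its plateau is $Q_*(0)=q_*$.
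\end{proof}

\subsection{The rigidity transition}

\begin{theorem}\label{th2}
Let $0<\alpha<1$, and let $p_J$ be given by Eq.~\eqref{pJ}.
\begin{enumerate}
\item[(i)] If $0<p_0<p_J$, there are $\beta_0,c>0$ with the following property. Run any protocol that ends at $(\beta,p_0)$ with $\beta\ge\beta_0$, in a time satisfying Eq.~\eqref{tau}. Then run gradient flow on the sphere. W.h.p.\ the flow converges to an exact solution of $h(x)=p$, and its energy after time $s$ is at most $T\exp(-cs)$ for all $s\ge0$.
\item[(ii)] If $p_0>p_J$, then $\min_xe(x)\to e_{\rm gs}>0$ in probability. The limiting energy of any such protocol tends to $e_{\rm gs}$ as its final temperature tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof the constants do not depend on $\beta$.

(i) By Theorem~\ref{th1} and Lemma~\ref{rsb}(b,d), for large $\beta$ the final point has $e\le T$ w.h.p. Its entropy satisfies
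\begin{equation}\label{ent}
\lim S=S_*\ge-\beta f_*\ge\frac\alpha2\log T-K .
\end{equation}
Let $\sigma(x)$ be the $M$-th singular value of $B(x)(1-xx^\top)$. For fixed $x$, this is an $M\times(N-1)$ Gaussian matrix independent of $y(x)$. We have $\mathbb P(e(x)\le T)\le(KT)^{M/2}$. If $\sigma(x)\le\sigma_0$, the transposed matrix maps some point of a $\sigma_0$-net of the unit sphere of $\R^M$ to a vector of norm at most $K\sigma_0$. This has probability at most $K^N\sigma_0^{N-1-M}$. Thus w.h.p.\ the set $\{e\le T,\ \sigma\le\sigma_0\}$ has volume at most
\[
\exp\Big(N\Big[\frac\alpha2\log T+(1-\alpha)\log\sigma_0+K\Big]\Big).
\]
Choose $\sigma_0$ small, independently of $T$. By Eq.~\eqref{ent}, the probability that the final point lies in this set cannot tend to one along any subsequence. Since $\sigma(x)$ is Lipschitz in $(J,x)$ and $x$ is regular, $\sigma(x)$ concentrates. Hence $\sigma(x)\ge\sigma_0/2$ w.h.p.

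Along the gradient flow, $\dot e=-|\dot x|^2$ and $|\dot x|\ge\sigma|y|$. As long as $\sigma\ge\sigma_0/4$, the energy decays at rate at least $\sigma_0^2/8$, and the length of the path is at most $4\sqrt{2T}/\sigma_0$. For small $T$ this length is too short for $\sigma$ to fall to $\sigma_0/4$. So both bounds hold at all times.

(ii) Since $e$ is Lipschitz, $\min e\ge-(\beta N)^{-1}\log Z-K\beta^{-1}\log\beta$ for large $\beta$. Eq.~\eqref{global}, Lemma~\ref{rsb}(d) and concentration give $\min e\ge e_{\rm gs}-o(1)$ w.h.p. Theorem~\ref{th1}(ii) and Lemma~\ref{rsb}(d) give the matching upper bound and the last claim.
\end{proof}

\section{Perspectives}\label{sec:persp}
In the quadratic model with $\alpha<1$, full replica symmetry breaking produces no extensive hysteresis under slow thermal driving, and all the protocols considered here become rigid at the same point $p_J$. Several questions remain open.
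\begin{itemize}
\item \emph{Sudden quenches.} Our proof needs a vanishing excess free energy at the start. It does not decide whether gradient descent from a random point reaches $p_J$, and it does not give the relaxation exponent measured in \cite{KU}. It does show that any gap between the two thresholds is removed by slow cooling.
\item \emph{Rates and sampling.} We give no rate in $\tau$, and we do not treat durations of order $\log N$ or longer. A relative entropy $o(N)$ also does not imply sampling in total variation.
\item \emph{Other covariances.} The model-specific inputs include the convexity in Eq.~\eqref{conv} and the monotonicity of $X$. It would be useful to know for which $G$, and for which $\alpha\ge1$, the argument extends.
\item \emph{Active and mini-batch noise.} These dynamics have no known analogue of the entropy balance \eqref{balance}. Whether switching them off slowly also leads to $p_J$ is not known to us.
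\end{itemize}

\end{document}
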